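# A Square-Root Barrier for Social Learning with Gaussian Uncertain Models and Unequal Evidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Social learning with uncertain models scores each hypothesis against its own training data and pools the scores geometrically over $m$ agents. We show that when training data are unevenly distributed, either design choice alone can limit the speed-up provided by the network to $\sqrt m$, where $m$ is achievable. For two Gaussian hypotheses with small mean differences spread over the agents, and i.i.d. training-set sizes satisfying a regularity condition, we find the exact large-network minimax error of rules that score hypotheses separately. For weak signals, if a constant fraction of the training sets are empty and a constant fraction are large, attaching $k\le m$ bits to each score gives an optimal speed-up of order $\max\{\sqrt m,\,k\log(em/k)\}$. Finally, we construct a three-hypothesis example in which no local update lets geometric pooling beat $\sqrt m$, while three pairwise statistics achieve $m$.

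## I. Introduction

In non-Bayesian social learning, agents identify an unknown state by combining private observations with their neighbors' beliefs [1], [2]. Cooperation buys speed. If each of $m$ agents sees a shift of $\epsilon$ standard deviations between two known Gaussian models, the group needs about $1/(m\epsilon^2)$ observations per agent, against $1/\epsilon^2$ for an agent working alone.

Hare, Uribe, Kaplan, and Jadbabaie extended this framework to models learned from finite *prior evidence*, for multinomial [3], Gaussian [4], and general parametric data [5]. Since the amount of evidence varies between hypotheses, they evaluate each hypothesis on its own merit, through an *uncertain likelihood ratio* that ignores the evidence for its competitors. They identify the limiting beliefs and prove consistency as the evidence grows. Their results leave open whether a rule of this kind can retain the $m$-fold speed-up.

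Related results suggest that it might. With known likelihoods and a fixed network, the unavoidable asymptotic cost of decentralization identified in [6] is a constant delay. Centralized testing with training samples goes back to Ziv and Gutman [7]. For equal training sizes, Gerber and Polyanskiy [8] attain minimax rates over several regular classes by comparing two separately computed distances.

In this work, we show that unequal evidence changes the answer. We compute the asymptotic minimax error of rules that evaluate hypotheses separately, allowing any prior, any network, and any way of fusing the agents' data. Such rules can be slower than necessary by a factor of order $\sqrt m$, and we determine how many extra bits per hypothesis remove the loss. We then show that, with three hypotheses, geometric pooling suffers the same loss even if each agent uses all of its evidence jointly.

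The scale $\sqrt m$ is familiar from chi-square goodness-of-fit testing [9]. Square-root losses also arise when independent studies are compressed to scalars [10]. Our main lower bound concerns a different split of the data, by hypothesis, in which the two parts are strongly dependent. We use an auxiliary variable to weaken this dependence, in the spirit of Rahman and Wagner [11], followed by strong data processing as in [12]. The new step is an explicit auxiliary variable that preserves the sharp constant. We quantize real scores as in one-way communication under product distributions [13]. Our $k$-bit rule exploits unusually large coordinates, as does [14]. The three-hypothesis example is a statistical version of Condorcet's objection to scoring rules [15].

Section II states the problem and results. Section III develops the lower bound, Section IV constructs matching rules, and Section V proves the theorems. Section VI gives a numerical example and Section VII concludes.

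**Notation:** $\Phi$ is the standard normal distribution function, $I(\cdot\,;\cdot)$ is mutual information, and a prime denotes transposition. Logarithms are natural and matrix norms are spectral. Limits are taken as $m\to\infty$, and all parameters except $p$ below may depend on $m$. Positive constants $c,C$ do not depend on $m$ and may change between lines. For $0\le k\le m$, let $\kappa(k)=k\log(em/k)$, with $\kappa(0)=0$.

## II. Problem Formulation, Learning Rules, and Main Results

### A. Hypotheses, signals, and prior evidence

Except in Theorem 3, there are two hypotheses, $\theta\in\{1,2\}$. Agent $j$ has unknown models $P_{j\theta}=\mathcal N(\nu_{j\theta},\sigma_j^2)$. Write $\Delta_j=(\nu_{j2}-\nu_{j1})/\sigma_j$. The class $\mathcal I(\epsilon)$ consists of all models with

$$\frac1m\sum_j\Delta_j^2\ge\epsilon^2,\qquad \frac1m\sum_j e^{\Delta_j^2/(8\epsilon^2)}\le2 .$$

The second condition spreads the signal over the agents. Both hold if $\epsilon\le|\Delta_j|\le2\epsilon$ for all $j$.

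By time $t$, agent $j$ has $t$ observations from $P_{j\theta^*}$, with mean $\bar\omega_j$. The observations of all agents are denoted $\boldsymbol\Omega$. Agent $j$ also holds prior evidence $\mathbf r_{j\theta}$, consisting of $R_{j\theta}$ samples from $P_{j\theta}$ with mean $\bar r_{j\theta}$. The sizes $R_{j\theta}$ are i.i.d. copies of a nonnegative integer variable $R$ whose smallest possible value is $R_0$. All samples are independent given the sizes. Error probabilities include the draw of the sizes, which are also random in the simulations of [4].

**Assumption 1.** For a fixed $p>0$, $\mathbb P(R\le2R_0+t)\ge p$ and $\mathbb P(R\ge t)\ge p$.

Our results are expressed through

$$\tau=t\epsilon^2,\quad w=\frac R{R+t},\quad q=\mathbb E w^2,\quad v=1-q+\tau,\quad d=\tau\sqrt{\frac{mq}{v}} .$$

### B. Social learning rules

The rule of [4] starts from $\mu_{i0}(\theta)=1$ and sets

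$$\mu_{it}(\theta)=\frac{\Lambda_{i\theta}(t)}{\Lambda_{i\theta}(t-1)}\prod_j\mu_{j,t-1}(\theta)^{[\mathbf A]_{ij}}. \tag{1}$$

Here $\mathbf A$ is the weight matrix, and $\Lambda_{i\theta}$ is a Bayes factor comparing agent $i$'s observations with $\mathbf r_{i\theta}$. We isolate two properties of this rule.

A rule is **$k$-separable** if it has the following form.

- For each $\theta$, it computes a real score $\mu(\theta)$ and a string $M_\theta\in\{0,1\}^k$. These are arbitrary measurable functions of $\boldsymbol\Omega$, of $(R_{j\theta},\mathbf r_{j\theta})_{j\le m}$, and of a shared random seed.
- It decides using $\boldsymbol\Omega$, the seed, $M_1$, $M_2$, and the sign of $\mu(1)-\mu(2)$.

The rule may know $\epsilon$ and the law of $R$. However, the evaluation of one hypothesis sees neither the samples nor the realized sample sizes of the other. Selecting the larger belief in (1) is $0$-separable for every prior and graph, and remains so under arithmetic averaging. The accept/reject/unsure labels of [4] fit in $k=2$ bits. Define

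$$\mathcal E_k=\inf_{k\text{-separable}}\ \sup_{\theta^*,\ \mathcal I(\epsilon)}\mathbb P(\hat\theta\ne\theta^*).$$

A rule is **additive** if it maximizes $\sum_j f_{j\theta}$ over $\theta$, with ties going to the smallest index. Each $f_{j\theta}$ may be any measurable real function of *all* of agent $j$'s data and a shared seed. Taking logarithms shows that selecting the largest belief in (1) is additive for every positive, locally computed $\Lambda$.

The optimal separable rule will use

$$\log\Lambda^\circ_{j\theta}(t)=w_{j\theta}\left(1-\frac{t\,w_{j\theta}(\bar r_{j\theta}-\bar\omega_j)^2}{\hat\sigma_j^2}\right), \tag{2}$$

where $w_{j\theta}=R_{j\theta}/(R_{j\theta}+t)$ and $\hat\sigma_j^2=\sum_{n\le t}(\omega_{jn}-\bar\omega_j)^2/(t-3)$. We set $\Lambda^\circ_{j\theta}(t)=1$ if $R_{j\theta}=0$ or $t<40$. This update requires no prior and no knowledge of $\epsilon$.

**Assumption 2.** $\mathbf A$ is doubly stochastic and $\alpha=\|\mathbf A-\mathbf 1\mathbf 1'/m\|<1$.

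### C. Main results

**Theorem 1.** *Let Assumption 1 hold, with $t\to\infty$, $d=O(1)$, and $\tau\kappa(k)\to0$. Then*

$$\mathcal E_k=\Phi(-d/2)+o(1).$$

*The $0$-separable rule that maximizes $\prod_j\Lambda^\circ_{j\theta}(t)$ attains this error. If Assumption 2 holds and $(1-\alpha)^2tv/m^2\to\infty$, so does each agent running (1) with $\Lambda^\circ$.*

The condition on $k$ holds whenever $k=o(\sqrt m/\log m)$, so that many extra bits do not even improve the constant. The network condition can be met under Assumption 2 by weakening the signals: multiplying $t$, $R$, and $\epsilon^{-2}$ by a common factor leaves $v$ and $d$ unchanged.

**Theorem 2.** *Let $\epsilon\le1/m$ and $R_0\le\epsilon^{-2}$. Suppose that $\mathbb P(R\le2R_0)\ge p$ and $\mathbb P(R\ge\epsilon^{-2})\ge p$ for a fixed $p>0$. Put*

$$N_k=\max\{\sqrt m,\ mR_0\epsilon^2,\ \kappa(k)\}.$$

*Then $\mathcal E_k\to1/2$ if $t\epsilon^2N_k\to0$, and $\mathcal E_k\to0$ if $t\epsilon^2N_k\to\infty$.*

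Thus $N_k$ is the optimal speed-up. At $k=m$ it equals $m$, as with known models. At $k=0$ it is governed by the smallest training sets, however large the others are. If $R_0=0$, every $0$-separable rule is asymptotically no better than a coin toss in the worst case until $t$ reaches order $1/(\sqrt m\,\epsilon^2)$.

With two hypotheses, one can give up separability by letting agents abstain unless they are well trained on both. The next example shows that no local repair of (1) works in general.

**Theorem 3.** *Consider three hypotheses with unit variances and unknown means satisfying $|\nu_{j\theta}-\nu_{j\theta'}|\ge\epsilon$ for all $j$ and $\theta\neq\theta'$. Divide the agents into three equal groups. Agents in group $\theta$ hold $R_0$ samples for $\theta$ and $R_1\ge\epsilon^{-2}$ samples for each other hypothesis. Then every additive rule has worst-case error at least*

$$\frac16-\frac98\sqrt m\,(t+R_0)\epsilon^2 .$$

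*A rule based on three sums of local statistics, one for each pair of hypotheses, has error at most $72(1+1/\tau)/m$.*

## III. Decoupling the Evidence of Two Hypotheses

Throughout this section, Assumption 1 holds, $d=O(1)$, and $m$ is large. We do not need $t\to\infty$. We have

$$q\ge p/4,\qquad 1-w\le Cv\ \text{ a.s.},\qquad \tau^2/v\le C/m,\qquad \tau\le Cm^{-1/2}. \tag{3}$$

The first bound follows from $\mathbb P(w\ge1/2)\ge p$. For the second, $1-w\le t/(R_0+t)$, and $1-w$ is at least half this value with probability at least $p$. The last two follow from $d=O(1)$ and $v\le1+\tau$.

### A. Reduction to residuals

Take $\theta^*$ uniform, and put $s=+1$ if $\theta^*=1$ and $s=-1$ otherwise. Set $\sigma_j=1$ and draw the true means independently from $\mathcal N(0,S^2)$. Obtain each false mean by adding an independent $\mathcal N(0,2\eta/t)$ variable, where $2\eta=\tau(1+m^{-1/4})$. By Chebyshev's inequality, the models belong to $\mathcal I(\epsilon)$ with probability tending to one; the exponential average tends to $\sqrt{4/3}$. It therefore suffices to bound the average error under this prior.

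The variables $\bar\omega_j$ and $\nu_{j\theta^*}-\bar\omega_j$ are jointly Gaussian, with correlation tending to zero as $S\to\infty$. Choose $S$ so large that making them independent, for all $j$, changes the joint law by at most $1/m$ in total variation. Define

$$u_{j\theta}=(1+\eta+t/R_{j\theta})^{-1},\qquad X_{j\theta}=\sqrt{t\,u_{j\theta}}\,(\bar r_{j\theta}-\bar\omega_j).$$

If $R_{j\theta}=0$, let $u_{j\theta}=0$ and let $X_{j\theta}$ be an independent standard normal.

Draw the centered training samples in advance for every possible size. These samples, $\boldsymbol\Omega$, and the seed are now independent of $(s,u,X)$, so we condition on them. Then $(\mu(\theta),M_\theta)$ is a deterministic function of $(u_{j\theta},X_{j\theta})_{j\le m}$. All bounds below are uniform over such functions.

Given $s$, the agents are i.i.d., and we drop the index $j$. Given also $(u_1,u_2)$, the pair $(X_1,X_2)$ is centered Gaussian with covariance

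$$\begin{pmatrix}1-s\eta u_1&\sqrt{u_1u_2}\\ \sqrt{u_1u_2}&1+s\eta u_2\end{pmatrix}. \tag{4}$$

### B. An auxiliary variable

The residuals share the noise in $\bar\omega_j$. We construct a substitute for that noise which makes them nearly independent but reveals little about $s$.

Let $\tilde q=\mathbb Eu_1^2$ and $\tilde v=1-\tilde q$. Since $u=w/(1+\eta w)$, we have $\tilde q=q(1+O(\eta))$ and $\tilde v=1-q+2\eta\mathbb Ew^3+O(\eta^2)$. Also $0\le1-\mathbb Ew^3\le2(1-q)$. Hence

$$\tilde v/v\to1,\qquad 4m\eta^2\tilde q/\tilde v=d^2+o(1). \tag{5}$$

Put $\beta=\eta/\tilde v$ and $\rho_\theta=\sqrt{1-u_\theta}$. With coordinates indexed by $0,1,2$, define

$$\mathbf a_1=(\sqrt{u_1},\rho_1,0)',\quad \mathbf a_2=(\sqrt{u_2},0,\rho_2)',\quad \mathbf H=\beta(u_2\mathbf a_2\mathbf a_2'-u_1\mathbf a_1\mathbf a_1').$$

Let $\mathbf D$ be symmetric, with zero diagonal and

$$D_{01}=\frac{\beta\sqrt{u_1}(\tilde q-u_2^2)}{2\rho_1},\qquad D_{02}=-\frac{\beta\sqrt{u_2}(\tilde q-u_1^2)}{2\rho_2},$$

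$$D_{12}=\frac{\beta\sqrt{u_1u_2}\,(u_1-u_2)(2-u_1-u_2)}{2\rho_1\rho_2}.$$

The essential feature is that $D_{01}$ averages to zero over $u_2$, and $D_{02}$ averages to zero over $u_1$.

**Lemma 4.** *Uniformly in $(u_1,u_2)$,*

$$\|\mathbf H\|\le Cm^{-1/2},\qquad \|\mathbf H\|+\|\mathbf D\|\le C\sqrt\eta,\qquad |H_{ii}|\le C\eta .$$

*If $\boldsymbol\xi\sim\mathcal N(0,\mathbf I+s(\mathbf H+\mathbf D))$, then $(\mathbf a_1'\boldsymbol\xi,\mathbf a_2'\boldsymbol\xi)$ has covariance (4).*

*Proof.* By (3), $\eta/(1+\eta)\le\rho_\theta^2\le1-w_\theta+\eta\le Cv$. The vector $\sqrt{u_\theta}\,\mathbf a_\theta$ is at distance $\rho_\theta$ from $(1,0,0)'$. Thus $\|\mathbf H\|\le C\eta/\sqrt v\le C\min\{m^{-1/2},\sqrt\eta\}$. The diagonal entries of $\mathbf H$ are $\beta(u_2^2-u_1^2)$, $-\beta u_1\rho_1^2$, and $\beta u_2\rho_2^2$, all $O(\eta)$.

Next, $|\tilde q-u_\theta^2|\le Cv$ and $|u_1-u_2|(2-u_1-u_2)\le2\max_\theta\rho_\theta^4$. These give $\|\mathbf D\|\le C\eta/\min_\theta\rho_\theta\le C\sqrt\eta$. In particular, the stated covariance is positive definite.

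The $\mathbf a_\theta$ are unit vectors with inner product $\sqrt{u_1u_2}$. Direct multiplication gives

$$\begin{aligned}
\mathbf a_1'(\mathbf H+\mathbf D)\mathbf a_1&=\beta u_1[(u_2^2-1)+(\tilde q-u_2^2)]=-\eta u_1,\\
\mathbf a_2'(\mathbf H+\mathbf D)\mathbf a_2&=\beta u_2[(1-u_1^2)-(\tilde q-u_1^2)]=\eta u_2,\\
\mathbf a_1'(\mathbf H+\mathbf D)\mathbf a_2&=\beta\sqrt{u_1u_2}\,[(u_2-u_1)+(u_1-u_2)]=0.\qquad\blacksquare
\end{aligned}$$

We may therefore generate $X_\theta=\mathbf a_\theta'\boldsymbol\xi$. Write $G=\xi_0$ and $Y_\theta=(u_\theta,\xi_\theta)$. The evaluation of hypothesis $\theta$ depends only on the agents' copies of $(G,Y_\theta)$.

Let $P_s$ be the law of $(G,Y_1,Y_2)$ obtained by conditioning $\boldsymbol\xi$, for each $(u_1,u_2)$, on the cube $[-\log m,\log m]^3$. Over all agents, this changes probabilities by at most $6me^{-(\log m)^2/4}=o(1)$. Let $\bar P_s$ have the same $(G,Y_1)$ and $(G,Y_2)$ marginals as $P_s$, with $Y_1$ and $Y_2$ independent given $G$.

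Let $Q$ be the law under which $u_1,u_2,\xi_0,\xi_1,\xi_2$ are independent, the $u_\theta$ keep their distribution, and each $\xi_i$ is a standard normal conditioned on $|\xi_i|\le\log m$. With $L_s=dP_s/dQ$, the density of $\bar P_s$ is

$$\bar L_s=\frac{\mathbb E_Q[L_s|G,Y_1]\ \mathbb E_Q[L_s|G,Y_2]}{\mathbb E_Q[L_s|G]}. \tag{6}$$

**Lemma 5.** *On the cube,*

$$|L_s-1|+|\bar L_s-1|\le C\sqrt\eta\prod_{i=0}^2(1+|\xi_i|)=o(1). \tag{7}$$

*The smallest average error of any test between $\bar P_+^{\otimes m}$ and $\bar P_-^{\otimes m}$ is $\Phi(-d/2)+o(1)$.*

*Proof.* We have $L_s=e^\Psi/\mathbb E_Q[e^\Psi|u_1,u_2]$, where

$$\Psi=\tfrac12\boldsymbol\xi'\big[\mathbf I-(\mathbf I+s(\mathbf H+\mathbf D))^{-1}\big]\boldsymbol\xi .$$

By Lemma 4, the matrix in brackets has diagonal entries $O(\eta)$ and other entries $O(\sqrt\eta)$. Since $\sqrt\eta\log^3m\to0$, this proves (7) for $L_s$. Equation (6) then gives it for $\bar L_s$.

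Put $h=\frac12(\boldsymbol\xi'\mathbf H\boldsymbol\xi-\operatorname{tr}\mathbf H)$ and $g=\frac12\boldsymbol\xi'\mathbf D\boldsymbol\xi$. Let $b$ be $\frac12(g^2-\boldsymbol\xi'\mathbf D^2\boldsymbol\xi)$ minus its $Q$-mean given $(u_1,u_2)$. Then $b$ does not depend on $s$, and $|h|+|b|\le Cm^{-1/2}\log^4m$. Expanding the inverse and the exponential to second order, with $\|\mathbf H\|=O(m^{-1/2})$ and $\|\mathbf D\|=O(m^{-1/4})$, gives uniformly

$$L_s=1+sh+sg+b+O(m^{-3/4}\log^6m).$$

Now $\mathbb E_Q[g|G,Y_1]=\xi_0\xi_1\mathbb E[D_{01}|u_1]=0$, and likewise $\mathbb E_Q[g|G,Y_2]=0$. Define $\Pi f=\mathbb E_Q[f|G,Y_1]+\mathbb E_Q[f|G,Y_2]-\mathbb E_Q[f|G]$. The function

$$h=\tfrac\beta2\big[u_2(X_2^2-1)-u_1(X_1^2-1)\big]$$

is a sum of a function of $(G,Y_1)$ and a function of $(G,Y_2)$, so $\Pi h=h$. Substituting in (6),

$$\bar L_s=1+sh+\Pi b+O(m^{-2/3}).$$

For an untruncated standard normal $\boldsymbol\xi$, $\operatorname{Cov}(X_1^2,X_2^2\,|\,u_1,u_2)=2u_1u_2$, so $\mathbb E(2h)^2=4\beta^2\tilde q(1-\tilde q)$. The coefficients of $h$ are $O(m^{-1/2})$, so truncation changes this by $o(1/m)$. By (5), $m\mathbb E_Q(2h)^2=d^2+o(1)$.

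Under $\bar P_-$, the variable $y=\bar L_+/\bar L_--1$ is therefore centered, is uniformly $o(1)$, and satisfies $m\mathbb Ey^2=d^2+o(1)$. Along any subsequence with $d\to d_\infty$, Lindeberg's theorem and Taylor's formula give

$$\sum_j\log(1+y_j)\Rightarrow\mathcal N(-d_\infty^2/2,\ d_\infty^2).$$

The optimal average error is $\frac12\mathbb E\min\{1,\prod_j(1+y_j)\}$, which tends to $\Phi(-d_\infty/2)$. ∎

It remains to show that a short summary cannot distinguish $P_s$ from $\bar P_s$. Below, $\mathbf G,\mathbf Y_1,\mathbf Y_2$ collect the variables of all agents.

**Lemma 6.** *Let $K\ge1$, and let $M$ be a function of $(\mathbf G,\mathbf Y_1)$ with at most $e^K$ values. Under $P_s^{\otimes m}$,*

$$I(M;\mathbf Y_2|\mathbf G)\le C\eta K\log(2+m/K).$$

*Proof.* First consider one agent and fix $G$. Let $\pi_1,\pi_2$ be the conditional laws of $Y_1,Y_2$. Their joint law has density $1+\psi=L_s/\bar L_s$ with respect to $\pi_1\otimes\pi_2$. By (7), $|\psi|\le C\sqrt\eta\prod_i(1+|\xi_i|)$, and each $\pi_\theta$ has density at most $2$ with respect to the corresponding marginal of $Q$.

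For fixed $Y_2$, the variable $\psi$ is thus centered and sub-Gaussian under $\pi_1$. That is, $\log\mathbb E_{\pi_1}e^{x\psi}\le Cx^2\eta(1+G^2)(1+\xi_2^2)$ for all real $x$. For any law $\pi$ of $Y_1$, optimize over $x$ in the inequality $x\mathbb E_\pi\psi\le D_{KL}(\pi\|\pi_1)+\log\mathbb E_{\pi_1}e^{x\psi}$. This gives

$$(\mathbb E_\pi\psi)^2\le C\eta(1+G^2)(1+\xi_2^2)\,D_{KL}(\pi\|\pi_1).$$

The law of $Y_2$ induced by $\pi$ has density $1+\mathbb E_\pi\psi$ with respect to $\pi_2$. Since $D_{KL}\le\chi^2$, its divergence from $\pi_2$ is at most $C\eta(1+G^2)D_{KL}(\pi\|\pi_1)$. Also $I(Y_1;Y_2)\le\mathbb E_{\pi_1\otimes\pi_2}\psi^2\le C\eta(1+G^2)$. Hence every Markov chain $U-Y_1-Y_2$ satisfies

$$I(U;Y_2)\le C\eta(1+G^2)\min\{1,I(U;Y_1)\}. \tag{8}$$

Now fix $\mathbf G$, and let $U_j=(M,(Y_{i1},Y_{i2})_{i<j})$. Then $U_j-Y_{j1}-Y_{j2}$ is a Markov chain. Independence across agents gives $I(U_j;Y_{j1})=I(M;Y_{j1}|(Y_{i1})_{i<j})$, and these terms sum to at most $K$. Put $x_j=\min\{1,I(U_j;Y_{j1})\}$. By the chain rule and (8), for every $z\ge0$,

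$$I(M;\mathbf Y_2)\le\sum_jI(U_j;Y_{j2})\le C\eta\sum_j(1+G_j^2)x_j\le C\eta\Big[K(1+z)+\sum_j(G_j^2-z)_+\Big].$$

Average over $\mathbf G$, use $\mathbb E(G_j^2-z)_+\le Ce^{-z/4}$, and take $z=4\log(2+m/K)$. ∎

## IV. Optimal Uncertain Likelihood Updates

We now construct matching rules. Write $\delta_j=\sqrt t\,\Delta_j$ and $\bar\tau=m^{-1}\sum_j\delta_j^2$. On $\mathcal I(\epsilon)$,

$$\bar\tau\ge\tau,\qquad \frac1m\sum_j\delta_j^{2n}\le C\tau^n\quad(1\le n\le4),\qquad \max_j\delta_j^2\le8\tau\log(2m). \tag{9}$$

The ratio $\gamma_j=\sigma_j^2/\hat\sigma_j^2$ is independent of all sample means and sizes. It has mean $1$ and variance $2/(t-5)$. By symmetry, we take $\theta^*=1$ throughout.

**Lemma 7.** *Under the respective hypotheses of Theorem 1, both rules based on (2) have worst-case error at most $\Phi(-d/2)+o(1)$.*

*Proof.* For one agent, let $V_\theta=\sqrt{tw_\theta}(\bar r_\theta-\bar\omega)/\sigma$. Given the sizes, $V_1=Z_1$ and $V_2=Z_2+\sqrt{w_2}\,\delta$, where $Z_1,Z_2$ are standard normals with correlation $\sqrt{w_1w_2}$. When $w_\theta=0$, use an independent normal. Then

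$$\log(\Lambda_1^\circ/\Lambda_2^\circ)=F+(\gamma-1)(F+w_2-w_1), \tag{10}$$

where

$$F=\big[w_2(Z_2^2-1)-w_1(Z_1^2-1)\big]+2w_2^{3/2}\delta Z_2+w_2^2\delta^2 .$$

The three terms of $F$ are uncorrelated. Thus $\mathbb EF=q\delta^2$ and

$$\operatorname{Var}F=4q(1-q)+4\delta^2\mathbb Ew^3+\delta^4\operatorname{Var}(w^2).$$

Using $0\le q-\mathbb Ew^3\le1-q$, (3), and (9), the sum $\sum_jF_j$ has mean $mq\bar\tau$ and variance $4mq(1-q+\bar\tau)(1+o(1))\asymp mv$.

Given the sizes, the bracket in $F$ is a centered Gaussian quadratic form with variance $2[w_1^2(1-w_2^2)+w_2^2(1-w_1^2)]\le Cv$. Its fourth moment is therefore at most $Cv^2$. With (9), the centered fourth moments of the $F_j$ sum to $O(mv^2)$, so Lyapunov's theorem applies. The sum of the second terms in (10) has mean zero and variance $O(mv/t)$, and is negligible. Along any sequence of models, the error is

$$\Phi\Big(-\frac{\bar\tau}2\sqrt{\frac{mq}{1-q+\bar\tau}}\Big)+o(1)\le\Phi(-d/2)+o(1).$$

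For the network rule, fix $\theta$ and let $\boldsymbol\phi_n=(\log\Lambda^\circ_{j\theta}(n))_j$. For $40\le n\le t$, the variables $w,\gamma,V$ have bounded $L^6$ norms. Between consecutive such times:

- $w$ and $\bar\omega/\sigma$ change by $O(1/n)$ in $L^6$;
- $\sqrt{nw}$ changes by a factor $1+O(1/n)$, so $V$ changes by $O(n^{-1/2})$ in $L^6$;
- $\gamma$ changes by $O(1/n)$ in $L^6$, since it equals $(n-3)/\chi^2_{n-1}$ and the denominator gains an independent $\chi_1^2$ term at each step.

Since $\log\Lambda^\circ=w(1-\gamma V^2)$, Hölder's inequality gives $\mathbb E\|\boldsymbol\phi_n-\boldsymbol\phi_{n-1}\|\le C\sqrt{m/n}$ for all $n\le t$. Unrolling (1),

$$\mathbb E\Big|\log\mu_{it}(\theta)-\frac1m\mathbf 1'\boldsymbol\phi_t\Big|\le C\sum_{n=1}^t\alpha^{t-n}\sqrt{m/n}\le\frac{C\sqrt{m/t}}{1-\alpha}=o\big(\sqrt{v/m}\big).$$

This is negligible relative to the standard deviation of $m^{-1}\sum_jF_j$. ∎

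The next rule uses its bits to correlate the two residual vectors, with most weight on their large coordinates.

**Lemma 8.** *Suppose that $\epsilon\le1/m$, $\mathbb P(R\ge\epsilon^{-2})\ge p$, $\tau=O(m^{-1/2})$, and $\tau\kappa(k)\to\infty$. Then $\mathcal E_k\to0$.*

*Proof.* The hypotheses imply $k\to\infty$ and, for large $m$, $t\ge\tau m^2\ge m$. By chi-square concentration, $\max_j|\gamma_j-1|\le1/\log m$ with probability tending to one. We condition on such values of $\gamma_j$.

Let $n=\lfloor k/C_0\rfloor$ for a large constant $C_0$, and let $b=m/n$. Split the agents into $n$ blocks of size at most $2b$. Set

$$\lambda=\tfrac12\sqrt{\log(eb)},\qquad z=\lambda+\mathrm i\,y/\sqrt\tau,$$

where $y\in(0,1/4]$ is a small constant. Using independent shared random signs $\varsigma_j,\tilde\varsigma_j$, define

$$\zeta_{j\theta}=\mathbb 1\{R_{j\theta}\ge\epsilon^{-2}\}\exp\Big(z\varsigma_j\frac{\sqrt t(\bar r_{j\theta}-\bar\omega_j)}{\hat\sigma_j}-\lambda^2\Big),\qquad S_{l\theta}=\frac1{\sqrt b}\sum_{j\in\text{block }l}\tilde\varsigma_j\zeta_{j\theta}.$$

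We choose hypothesis 1 when $W=\operatorname{Im}\sum_l\overline{S_{l1}}S_{l2}$ is positive.

The Gaussian moment generating function and the independence of the two sizes give

$$\mathbb E\,\overline{\zeta_{j1}}\zeta_{j2}=B_j\cosh(z\sqrt{\gamma_j}\delta_j),\qquad B_j=e^{2\lambda^2(\gamma_j-1)}\Big|\mathbb E\big[\mathbb 1\{R\ge\epsilon^{-2}\}e^{z^2\gamma_jt/(2R)}\big]\Big|^2 .$$

On the indicated event $t/R\le\tau$, and $|z|^2\tau\le1/8$ for large $m$. Hence $c\le B_j\le C$, with constants independent of $y$ and $C_0$. For real $x$, $\operatorname{Im}\cosh(zx)=\sinh(\lambda x)\sin(yx/\sqrt\tau)$. By (9), $\lambda\max_j|\delta_j|\to0$. Using $x\sin(ax)\ge ax^2-a^3x^4/6$ for $a>0$, we obtain

$$\mathbb EW\ge\frac\lambda b\sum_j\Big(\frac{cy\delta_j^2}{\sqrt\tau}-\frac{Cy^3\delta_j^4}{\tau^{3/2}}\Big)\ge c'n\lambda\sqrt\tau$$

for some $c'>0$, once $y$ is small enough. Cross terms between agents vanish because of $\tilde\varsigma_j$.

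The same generating function gives $\mathbb E|\zeta_{j\theta}|^2\le C$ and $\mathbb E|\zeta_{j\theta}|^4\le Ce^{4\lambda^2}\le Cb$. Consequently $\mathbb E|S_{l\theta}|^4\le C$, independently of $C_0$.

Round the real and imaginary parts of each $S_{l\theta}$ to adjacent integers, independently and without bias. This preserves $\mathbb EW$ and the fourth-moment bound. Encode the integers in signed unary. The block lengths are independent with bounded means and variances. For large $C_0$, each hypothesis therefore fits in $k$ bits with probability tending to one; otherwise it outputs an arbitrary string.

Finally, independence of the blocks gives $\operatorname{Var}W\le Cn$. Since $n\lambda^2\ge c\kappa(k)$, Chebyshev's inequality bounds the error by $C/(\tau\kappa(k))+o(1)$. ∎

## V. Proofs of Theorems 1, 2, and 3

### A. Proof of Theorem 1

Lemma 7 gives the upper bounds. For the lower bound, apply the reduction of Section III, and fix $s$ and an integer $J\ge2$. We write $P_s,\bar P_s$ also for their $m$-fold products.

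The conditional law of $\mu(2)$ given $\mathbf G$ is the same under both measures. Its quantiles of orders $1/J,\dots,(J-1)/J$ divide the line into at most $2J$ cells: the quantile points and the open intervals they delimit. Each open interval has conditional probability at most $1/J$.

Let $M$ consist of $M_1$ and the index of the cell containing $\mu(1)$. Apply Lemma 6 with $K=k+\log(2J)$. Since $\tau\kappa(k)\to0$ and $\tau\log m\to0$, we get $I(M;\mathbf Y_2|\mathbf G)\to0$. This information equals the KL divergence between the laws of $(\mathbf G,M,\mathbf Y_2)$ under $P_s$ and $\bar P_s$. By Pinsker's inequality, their total variation distance tends to zero.

Let $\mathcal T$ be the event that both scores lie in the same open interval. Conditional independence gives $\bar P_s(\mathcal T)\le1/J$. The triple $(\mathbf G,M,\mathbf Y_2)$ determines $\mathcal T$, and it determines the decision outside $\mathcal T$. Therefore

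$$P_s(\text{error})\ge\bar P_s(\text{error},\mathcal T^c)-o(1)\ge\bar P_s(\text{error})-1/J-o(1).$$

Average over $s$, apply Lemma 5, and let $J\to\infty$. ∎

### B. Proof of Theorem 2

When $\tau\le1$, Assumption 1 holds and

$$1-q\asymp\frac t{R_0+t}=\frac\tau{R_0\epsilon^2+\tau}\ge\frac\tau2 .$$

Thus $d^2\asymp\tau mR_0\epsilon^2+m\tau^2$. With $x=\tau N_0$, this gives

$$c\min\{x,x^2\}\le d^2\le C(x+x^2).$$

If $\tau N_k\to0$, then $d\to0$ and $\tau\kappa(k)\to0$. The lower bound of Theorem 1, which did not use $t\to\infty$, gives $\mathcal E_k\ge1/2-o(1)$. A coin toss attains $1/2$.

Suppose that $\tau N_k\to\infty$. Passing to subsequences, we may assume that $\tau N_0$ is bounded or tends to infinity. In the first case, Lemma 8 applies. In the second, fix $L\ge1$ and use only the first $\lceil L/(\epsilon^2N_0)\rceil\ge m$ observations. Theorem 1 gives $\limsup\mathcal E_k\le\Phi(-c\sqrt L)$, with $c$ independent of $L$. Let $L\to\infty$. ∎

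### C. Proof of Theorem 3

We construct six instances, indexed by ordered pairs (truth, rival). Consider a group whose well-trained hypotheses are $a,b$ and whose remaining hypothesis is $c$. Measure means in units of $\epsilon/2$, and set $\nu_{ja}=1$ and $\nu_{jb}=-1$ in every instance. The second column below specifies the pair (observation mean, $\nu_{jc}$). Applying the table to each group gives six admissible instances.

| (truth, rival) | Actual means | Heads | Tails |
|---|---|---|---|
| $(a,b)$ | $(1,3)$ | $(2,0)$ | $(0,6)$ |
| $(b,c)$ | $(-1,-3)$ | $(2,0)$ | $(-4,-6)$ |
| $(c,a)$ | $(3,3)$ | $(2,0)$ | $(4,6)$ |
| $(b,a)$ | $(-1,3)$ | $(-2,0)$ | $(0,6)$ |
| $(c,b)$ | $(-3,-3)$ | $(-2,0)$ | $(-4,-6)$ |
| $(a,c)$ | $(1,3)$ | $(-2,0)$ | $(4,6)$ |

Now form surrogate data. Each agent tosses one independent fair coin and uses the means in the corresponding column. Rows with equal entries in that column receive the *same* data set, including the evidence for $a$ and $b$. All six instances use the same seed.

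View the rows as directed edges from truth to rival. Under heads, the rows sharing data form two directed triangles. Under tails, they form three directed two-cycles. The differences $f_{j,\text{truth}}-f_{j,\text{rival}}$ telescope around each cycle, so they sum to zero over the six rows, for every agent and every realization.

Consequently, the six total margins of truth over rival sum to zero. If one is negative, the rule errs in that instance. Otherwise all vanish, and it errs in instance $(2,1)$. Some instance therefore has surrogate error probability at least $1/6$.

In each row, the actual means are the midpoint of the other two entries. An agent's surrogate data thus have the law of its actual data shifted by $\pm\mathbf x$ with equal probabilities, where $\|\mathbf x\|^2\le\frac94(t+R_0)\epsilon^2$. The likelihood ratio of this mixture has second moment $\cosh\|\mathbf x\|^2$. Its KL divergence from the actual law is therefore at most $\log\cosh\|\mathbf x\|^2\le\|\mathbf x\|^4/2$. By independence and Pinsker's inequality, the total variation distance over all agents is at most $\frac98\sqrt m(t+R_0)\epsilon^2$. This proves the lower bound.

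For the upper bound, let $a$ defeat $b$ when

$$\sum_{j\in\text{group }c}(\bar r_{ja}-\bar r_{jb})\Big(\bar\omega_j-\frac{\bar r_{ja}+\bar r_{jb}}2\Big)>0 .$$

Output a hypothesis that defeats both others, if there is one. Suppose that $a$ is true, and put $\Delta_j=\nu_{ja}-\nu_{jb}$. The two factors are independent, with laws $\mathcal N(\Delta_j,2/R_1)$ and $\mathcal N(\Delta_j/2,\,1/t+1/(2R_1))$. Since $1/R_1\le\epsilon^2\le\Delta_j^2$, their product has mean $\Delta_j^2/2$ and variance at most $3\Delta_j^2(1/t+\epsilon^2)$.

The sum of $\Delta_j^2$ over the group is at least $m\epsilon^2/3$. By Chebyshev's inequality, $a$ fails to defeat $b$ with probability at most $36(1+1/\tau)/m$. A union bound over the two rivals completes the proof. ∎

## VI. Numerical Example

We evaluate the limiting formulas when each training set is, with equal probabilities, empty or effectively infinite. Then $q=1/2$ and $d\sim\tau\sqrt m$. The best $0$-separable rule reaches a 5% error at $t\approx3.29/(\sqrt m\,\epsilon^2)$.

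A likelihood ratio test using only the quarter of the agents trained on both hypotheses has limiting error $\Phi(-\sqrt{m\tau}/4)$. It reaches 5% at $t\approx43.3/(m\epsilon^2)$. The ratio of the two times is about $\sqrt m/13$, or roughly $8$ at $m=10^4$ and $76$ at $m=10^6$. The barrier is thus a large-network effect.

## VII. Conclusion and Future Work

Separate evaluation was introduced to cope with unequal evidence, yet unequal evidence can make it slower than necessary by a factor of order $\sqrt m$. In the setting of Theorem 1, update (2) is asymptotically the best possible within that design, and no choice of prior or network removes the remaining loss. With three hypotheses, avoiding the loss can require abandoning the selection of the largest geometrically pooled belief, for example in favor of pairwise comparisons.

The lower bounds also hold for larger model classes, including those in which precisions differ between hypotheses. The exact constant for that class remains open, as does the number of network statistics needed for linear speed-up with many hypotheses.
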